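# Trust-Region L-shaped Methods: Exponential Lower Bounds and the Geometry of the Trust Region

Claude

*Autonomous unpublished manuscript*

## Abstract

The L-shaped method is commonly stabilized by a box-shaped trust region. Kulkarni and Shanbhag asked how this choice compares with a Euclidean ball and with a quadratic penalty. We answer the question in the worst-case sense through two sets of results. Both concern exact methods that never move their center uphill and that retain the active cuts, the newest cut and the cut at the center. First, we construct a two-stage linear program with complete recourse, $n$ first-stage variables and $O(n^2)$ second-stage variables. From a prescribed starting point and initial cut, the box method needs $2^{n-1}$ iterations to find any improving point. This holds for every sequence of radii, and all master solutions and all cuts generated up to that point are unique. With a Euclidean ball of suitable constant radius, $O(n^4)$ iterations suffice. Second, we consider trust regions given by an arbitrary norm and convex Lipschitz problems with complete recourse. Their complexity is governed by the dimension of the largest nearly flat piece of the unit sphere, up to a logarithmic factor in the exponent and a polynomial rescaling of the accuracy. In particular, a symmetric polyhedral trust region that reaches relative accuracy $\epsilon$ in fewer than $2^{n/2}$ iterations on all such problems needs at least $(Cn^3\epsilon)^{-(n-1)/2}$ facets, for an absolute constant $C$.

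## 1 Introduction

We study the number of cuts needed to solve the two-stage stochastic program

$$
\text{SP}\qquad \underset{x\in X}{\text{minimize}}\quad F(x)\equiv f(x)+\mathcal Q(x),
$$

where $X\subset\mathbb R^n$ is compact and convex, $f$ is convex, $\mathcal Q(x)=\mathbb E[\mathcal Q(x;\omega)]$, and $\mathcal Q(x;\omega)$ is the value of a convex recourse problem

$$
\text{R}(x;\omega)\qquad \min_y\ \{h(y;\omega): A_\omega x+B_\omega y=b_\omega,\ y\ge 0\}.
$$

The L-shaped method replaces $\mathcal Q$ by a maximum of cuts. Its trust-region variant minimizes the resulting model subject to $\|x-\hat x\|\le\Delta$, where $\hat x$ is the current center. Linderoth and Wright [15] use the $\ell_\infty$ norm, which keeps the master constraints linear. Kulkarni and Shanbhag [12] extend that method to the stochastic quadratic programs (QPs) in their Benders-SQP algorithm. In [12, section 4.2] they name two alternatives, the Euclidean ball and the quadratic penalty, and leave the choice among the three open. Our contributions are the following.

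**1. An exponential lower bound for the box.** We consider exact methods that never move the center uphill and that retain the active cuts, the newest cut and the cut at the center. The methods of [12, 15] are of this kind.

- (i) On an explicit linear program of polynomial size, with a prescribed starting point and initial cut, the first $2^{n-1}-1$ trial points are all worse than the starting point (Theorem 3.4). The radii are arbitrary and may be chosen with full knowledge of the problem. There are no ties to break.
- (ii) The bound extends to strictly convex stochastic QPs with sufficiently small curvature, if the radii are bounded below and no cuts are deleted (Proposition 3.5).
- (iii) The same linear program defeats the unstabilized L-shaped method, $\ell_\infty$ penalties, $\ell_\infty$ level steps from the center, and in-out steps (Corollary 3.6).

**2. A classification of trust-region shapes.** The obstruction turns out to be the following property of the norm.

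**Definition 1.1 (Flats)** *Let $d\ge1$, $r>0$ and $\tau\in[0,1]$. A $(d,r,\tau)$-flat of a norm on $\mathbb R^n$ consists of vectors $v_0,\dots,v_d$ such that, for all $z\in[-1,1]^d$,*

$$
1-\tau\le\Big\|v_0+\sum_{j=1}^d z_jv_j\Big\|\le 1
\qquad\text{and}\qquad
\Big\|\sum_{j=1}^d z_jv_j\Big\|\ge r\|z\|_\infty .
$$

Thus a flat is a $d$-dimensional parallelotope of width at least $r$ that lies within $\tau$ of the unit sphere. Necessarily $d\le n$ and $r\le1$. For convex Lipschitz problems with complete recourse we prove the following.

- (i) A $d$-dimensional flat with $\tau\le\min\{r/4,4^{-d-1}\}$ forces $2^d$ iterations at relative accuracy $r/(72d)$, for every radius rule (Theorem 4.1). Conversely, the absence of a flat gives an explicit iteration bound for a constant radius (Theorem 4.3).
- (ii) A sequence of norms has quasi-polynomial complexity if and only if its flat dimension, defined in section 4.3, is polylogarithmic. If any radius rule achieves such complexity, then a constant radius does (Corollary 4.6).
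- (iii) Symmetric polytopes with few facets are exponentially slow. A polytope adapted to the target accuracy $\epsilon$, with a linear description of size $O(n\log(2/\epsilon))$, needs only $O(\epsilon^{-4})$ iterations (Theorem 4.7).

The L-shaped method of Van Slyke and Wets [21] applies the ideas of Benders [3] and Kelley [9] to recourse problems. Stabilization by boxes goes back to the Boxstep method of Marsten, Hogan and Blankenship [16], and quadratic regularization of the L-shaped method to Ruszczyński [19]. Frangioni [6] proved convergence for a broad class of stabilizing terms. Polynomial bounds independent of the dimension are known for Euclidean stabilization: see Lemaréchal, Nemirovskii and Nesterov [14] for level methods, and Kiwiel [10] and Díaz and Grimmer [5] for proximal bundle methods.

The closest lower bound is Nemirovski's example for Kelley's unstabilized method [8, chapter XV], [17, section 3.3]. In those presentations the master problems have many solutions, and the slow sequence comes from an unfavorable choice among them. Warmuth, Glocer and Rätsch [22] gave a lower bound, linear in the dimension, for the related LPBoost method. We are not aware of an earlier exponential bound that holds for every radius rule, or of a classification of trust-region shapes.

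Several ingredients are borrowed. Our example visits all vertices of a cube, in the spirit of Klee and Minty [11]. It does so through the inequalities that describe lexicographic order on binary vectors [4, 13]. Flats are a quantitative form of the failure of Sullivan's $k$-uniform rotundity [20], and Lemma 4.2 uses the volumes studied in [7, 20]. The small linear description in Theorem 4.7 is due to Ben-Tal and Nemirovski [2].

Five sections follow. Section 2 specifies the class of methods. Section 3 proves the lower bound for the box, and section 4 treats general norms. Section 5 compares the three frameworks named in [12], and section 6 concludes.

## 2 A trust-region L-shaped framework

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$, and let $F^*$ be the optimal value of (SP). An *instance* consists of a problem (SP), a point $x_0$, an affine function $\ell_0$ and constants $L,R>0$ that satisfy the following.

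**Assumption 2.1**

- (a) *$X$ is compact and convex, with diameter at most $R$.*
- (b) *$f$ and $\mathcal Q$ are convex and finite on $\mathbb R^n$. Moreover, $\|g\|_*+\|g'\|_*\le L$ whenever $g\in\partial f(x)$, $g'\in\partial\mathcal Q(x')$ and $x,x'\in X$.*
- (c) *$x_0\in X$, $\ell_0\le\mathcal Q$ on $\mathbb R^n$, and $\ell_0(x_0)=\mathcal Q(x_0)$.*

At iteration $k$ the method holds a center $\hat x_k$ and cuts $\ell_i$, $i\in I_k$. Its master problem is

$$
\text{m-tr}_k\qquad \underset{x\in X}{\text{minimize}}\quad m_k(x)\equiv f(x)+\max_{i\in I_k}\ell_i(x)
\qquad\text{subject to}\quad\|x-\hat x_k\|\le\Delta_k .
$$

A cut is *active* at $x$ if it attains this maximum there.

---

**Algorithm 1:** Trust-region L-shaped method with free parameters

0. Set $\hat x_1=x_0$ and $I_1=\{0\}$. For $k=1,2,\dots$ perform steps 1–5.
1. Choose any $\Delta_k>0$.
2. Let $x_k$ solve $(\text{m-tr}_k)$.
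3. Solve the recourse problems at $x_k$ and form $\ell_k(x)=\mathcal Q(x_k)+g_k^T(x-x_k)$, where $g_k\in\partial\mathcal Q(x_k)$.
4. Set $\hat x_{k+1}=\hat x_k$ or $\hat x_{k+1}=x_k$. The second choice is allowed only if $F(x_k)\le F(\hat x_k)$.
5. Choose $I_{k+1}\subseteq I_k\cup\{k\}$. It must retain $\ell_k$, the cut generated at $\hat x_{k+1}$, and all cuts of $m_k$ active at $x_k$.

---

A *run* is any sequence consistent with these steps. When recourse is complete, Algorithm 3 of [12] generates a run until it terminates. In every run,

$$
m_k\le F,\qquad m_k(\hat x_k)=F(\hat x_k),\qquad m_k\text{ and }F\text{ are }L\text{-Lipschitz on }X. \tag{1}
$$

For $\epsilon\in(0,1)$, a run is *$\epsilon$-standard* if it deletes no cuts, uses $\Delta_k=\epsilon R/2$ throughout, and moves the center exactly when

$$
F(x_k)\le F(\hat x_k)-\tfrac14\big(F(\hat x_k)-m_k(x_k)\big). \tag{2}
$$

This is the acceptance test of [12, 15] with parameter $1/4$.

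**Definition 2.2 (Complexity of a norm)** *The $\epsilon$-length of a run is the least $k\ge0$ with $F(x_k)\le F^*+\epsilon LR$. Let $\underline N(\epsilon)$ be the supremum, over instances, of the smallest $\epsilon$-length of any run. Let $\overline N(\epsilon)$ be the supremum of the $\epsilon$-lengths of all $\epsilon$-standard runs on all instances.*

Clearly $1\le\underline N(\epsilon)\le\overline N(\epsilon)$. A lower bound on $\underline N$ applies to every way of making the choices in Algorithm 1. An upper bound on $\overline N$ is achieved by a single implementable rule.

## 3 An exponential lower bound for box-shaped trust regions

In this section the norm is $\|\cdot\|_\infty$. The construction has two parts. The recourse function is arranged so that the master solutions count in binary. The objective is also positively homogeneous about the starting point, so a change of radius only rescales the trial point.

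### 3.1 A recourse function that counts

Let $d=n-1\ge1$ and write $x=(t,z)\in\mathbb R\times\mathbb R^d$. For nonempty $S\subseteq\{1,\dots,d\}$, put

$$
\ell_S(t,z)=w_{|S|}\Big(t-\sum_{j\in S}z_j\Big),\qquad w_s=1+\frac{s}{3d}\in\big(1,\tfrac43\big].
$$

Let $c_j=4^{-j}$, so that $\sum_jc_j<1/3$. Consider

$$
\text{CNT}_d\qquad
\begin{array}{ll}
\text{minimize} & F(t,z)=-t+c^Tz+\mathcal Q(t,z)\\
\text{subject to} & 0\le z_j\le t\le 1,\quad j=1,\dots,d,
\end{array}
$$

where $\mathcal Q=\max\{0,\max_S\ell_S\}$. The starting point is $x_0=0$, with $F(x_0)=0$, and the initial cut is $\ell_0\equiv0$.

List $\{0,1\}^d$ in lexicographic order as $b^1\prec b^2\prec\dots\prec b^{2^d}$, so that $b^1=0$ and $b^{2^d}=\mathbf 1$. Write $Z(b)=\{j:b_j=0\}$.

**Lemma 3.1** *The problem $(\mathrm{CNT}_d)$ has the following properties.*

- (a) *$\mathcal Q$ is the value of a linear recourse problem with complete recourse and $O(d^2)$ variables and constraints.*
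- (b) *Assumption 2.1 holds with $R=1$ and $L=\frac43(d+2)$. Also $F^*\le F(1,\mathbf 1)<-2/3$.*
- (c) *Let $b\in\{0,1\}^d\setminus\{\mathbf 1\}$ and $t>0$. Then $F(t,tb)>0$, and $\mathcal Q=\ell_{Z(b)}$ in a neighborhood of $(t,tb)$.*

**Proof :** (a) The sum of the $s$ smallest entries of $z$ equals $\max_\lambda\{s\lambda-\sum_j(\lambda-z_j)_+\}$. Hence $\mathcal Q(t,z)$ is the minimum of $\theta$ over $\theta\ge0$, $\mu\ge0$ and $\lambda\in\mathbb R^d$, subject to

$$
\theta\ge w_s\Big(t-s\lambda_s+\sum_j\mu_{sj}\Big),\qquad \mu_{sj}\ge\lambda_s-z_j,\qquad s,j=1,\dots,d.
$$

This system is feasible for every right-hand side.

(b) The gradient of $-t+c^Tz$ has $\ell_1$ norm below $4/3$, and that of $\ell_S$ has $\ell_1$ norm at most $\frac43(d+1)$. The last claim follows from $\mathcal Q(1,\mathbf 1)=0$.

(c) We have $\ell_S(t,tb)=w_{|S|}t$ if $S\subseteq Z(b)$, and $\ell_S(t,tb)\le0$ otherwise. Since $w_s$ is strictly increasing, $S=Z(b)$ is the only maximizing piece. Finally, $F(t,tb)=t(w_{|Z(b)|}-1+c^Tb)>0$. ■

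One scenario suffices, so the single-cut and multicut versions of the method coincide on this problem.

**Example 3.2** For $d=3$, the trial points will be positive multiples of $(1,b)$ in the following order. The second row records the cut generated.

| $b$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $Z(b)$ | $\{1,2,3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{1\}$ | $\{2,3\}$ | $\{2\}$ | $\{3\}$ | – |

Only the last point improves on $x_0$.

For $b\in\{0,1\}^d$ and each $j$ with $b_j=1$, let

$$
S_j(b)=\{l<j:b_l=0\}\cup\{j\}.
$$

Call a family $\mathcal S$ of sets *adapted to $b$* if

$$
\{S_j(b):b_j=1\}\subseteq\mathcal S\subseteq\{Z(b'):b'\prec b\}.
$$

The corresponding model is $m_{\mathcal S}(t,z)=-t+c^Tz+\max\{0,\max_{S\in\mathcal S}\ell_S(t,z)\}$.

**Lemma 3.3** *Let $\mathcal S$ be adapted to $b$, and put $\sigma=4^{-d}/3$. Then $m_{\mathcal S}(1,b)=-1+c^Tb\in[-1,-2/3)$, and*

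$$
m_{\mathcal S}(1,z)\ge m_{\mathcal S}(1,b)+\sigma\|z-b\|_\infty\qquad\forall z\in[0,1]^d. \tag{3}
$$

**Proof :** If $b'\prec b$, then $b$ has a one in some position of $Z(b')$, so $\ell_{Z(b')}(1,b)\le0$. This gives the value at $(1,b)$.

Fix $z\in[0,1]^d$ and let $\theta=\max\{0,\max_{S\in\mathcal S}\ell_S(1,z)\}$. Write $Z=Z(b)$ and let $A$ be its complement. For $j\in A$ we have $S_j(b)\in\mathcal S$. Since $w_s\ge1$ and $\theta\ge0$,

$$
1-z_j\le\theta+\sum_{l\in Z,\ l<j}z_l .
$$

Multiply by $2c_j$ and sum over $j\in A$. Using $\sum_{j>l}c_j\le c_l/3$, we obtain

$$
2\sum_{j\in A}c_j(1-z_j)\le\tfrac23\theta+\tfrac23\sum_{l\in Z}c_lz_l .
$$

Therefore

$$
\begin{aligned}
m_{\mathcal S}(1,z)-m_{\mathcal S}(1,b)
&=\theta+\sum_{l\in Z}c_lz_l-\sum_{j\in A}c_j(1-z_j)\\
&\ge\tfrac13\sum_{l\in Z}c_lz_l+\sum_{j\in A}c_j(1-z_j)
\ \ge\ \sigma\|z-b\|_\infty .\qquad■
\end{aligned}
$$

### 3.2 The lower bound for every radius rule

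**Theorem 3.4** *In every run of Algorithm 1 on $(\mathrm{CNT}_d)$ with the $\ell_\infty$ norm, the $k$th master problem has the unique solution*

$$
x_k=\min\{1,\Delta_k\}\,(1,b^k),\qquad k=1,\dots,2^d .
$$

*For $1\le k<2^d$, the cut at $x_k$ is unique and $F(x_k)>F(x_0)>F^*+2/3$. In particular, the $\ell_\infty$ norm on $\mathbb R^n$, $n\ge2$, satisfies*

$$
\underline N\big(1/(3n)\big)\ge2^{n-1}.
$$

**Proof :** We show by induction that $\hat x_k=0$ and that $m_k=m_{\mathcal S}$ for a family $\mathcal S$ adapted to $b^k$. For $k=1$ this holds with the empty family.

Suppose it holds at iteration $k$. Put $b=b^k$ and $t_k=\min\{1,\Delta_k\}$. The feasible points of the master are the points $t(1,\zeta)$ with $0\le t\le t_k$ and $\zeta\in[0,1]^d$. By homogeneity and Lemma 3.3,

$$
m_k\big(t(1,\zeta)\big)=t\,m_k(1,\zeta)\ge t\,m_k(1,b)\ge t_k\,m_k(1,b).
$$

Since $m_k(1,b)<0$, equality throughout forces $t=t_k$, and then (3) forces $\zeta=b$. So $x_k=t_k(1,b)$ is the unique solution.

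Now let $k<2^d$. By Lemma 3.1(c), $F(x_k)>0$ and the new cut is $\ell_{Z(b)}$. The center therefore remains at $0$, and $\ell_0$ is retained. Each $\ell_{S_j(b)}$ vanishes at $x_k$, so it is active and is retained as well.

Let $i$ be the last position with $b_i=0$. Then $b^{k+1}=(b_1,\dots,b_{i-1},1,0,\dots,0)$, and

$$
S_i(b^{k+1})=Z(b),\qquad S_j(b^{k+1})=S_j(b)\quad\text{for }j<i\text{ with }b_j=1.
$$

Thus the new family is adapted to $b^{k+1}$, whichever other cuts are deleted. This completes the induction.

Finally, $\epsilon=1/(3n)$ gives $\epsilon LR=4(n+1)/(9n)\le2/3$. Hence no point $x_k$ with $k<2^d$ reaches this accuracy. ■

### 3.3 Extension to strictly convex stochastic QPs

The problems in [12] have positive definite Hessians in both stages. To obtain such a problem, write the recourse problem of Lemma 3.1(a) in standard form with variable $y\ge0$. Add $\delta\|y\|_2^2$ to its cost and $\delta\|x-x_0\|_2^2$ to the first-stage cost. Denote the resulting functions by $\mathcal Q_\delta$ and $F_\delta$. Since $\mathcal Q_\delta\ge0=\mathcal Q_\delta(0)$, the initial cut remains valid. First-stage slack variables may be included in $x$; they move by at most $t$, so the box is unaffected.

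**Proposition 3.5** *Let $d\ge1$ and $\Delta_{\min}\in(0,1]$. For all sufficiently small $\delta>0$, we have $\min_XF_\delta<-2/3$, and every $\ell_\infty$ run that deletes no cuts and has all $\Delta_k\ge\Delta_{\min}$ satisfies $F_\delta(x_k)>F_\delta(x_0)=0$ for $1\le k<2^d$.*

**Proof :** The finite convex functions $\mathcal Q_\delta$ converge pointwise to $\mathcal Q$ as $\delta\to0$. Evaluating at $(1,\mathbf 1)$ proves the first claim. The convergence is uniform on compact sets. Moreover, subgradients of $\mathcal Q_\delta$ at points tending to a differentiability point of $\mathcal Q$ tend to the gradient there [18, Theorems 10.8 and 24.5].

Suppose the second claim fails for a sequence of runs with $\delta\to0$. We may cap the radii at $1$. Passing to a subsequence, we may assume that each of the first $2^d$ radii converges in $[\Delta_{\min},1]$. Consider the run on $(\mathrm{CNT}_d)$ with the limiting radii and no deletions.

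Assume inductively that the cuts preceding iteration $k<2^d$ converge to those of this limiting run, and that the center is eventually $0$. The master feasible set is then $\Delta_kX$, and the models converge uniformly on $X$. By the uniqueness in Theorem 3.4, the $k$th trial points converge to that of the limiting run. By Lemma 3.1(c), the $k$th cuts converge and the $k$th objective values are eventually positive, so the center does not move. The claim therefore holds eventually along the subsequence, a contradiction. ■

### 3.4 Implications for other stabilizations

Since the radii in Theorem 3.4 are arbitrary, the theorem covers methods that select them implicitly.

**Corollary 3.6** *On $(\mathrm{CNT}_d)$, the first $2^d-1$ trial points remain worse than $x_0$ if steps 1 and 2 of Algorithm 1 are replaced, at any iterations, by any of the following.*

- (a) *The unstabilized step, which minimizes $m_k$ over $X$.*
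- (b) *A penalty step $x_k\ne\hat x_k$ that minimizes $m_k(x)+\psi_k(\|x-\hat x_k\|_\infty)$ over $X$, with $\psi_k$ nondecreasing.*
- (c) *A level step, which is an $\ell_\infty$ projection of $\hat x_k$ on a nonempty set $\{x\in X:m_k(x)\le\lambda_k\}$ with $\lambda_k<F(\hat x_k)$.*
- (d) *An in-out step (cf. [1]) $\hat x_k+\alpha_k(\bar x_k-\hat x_k)$, where $\bar x_k$ is the unstabilized step and $\alpha_k\in(0,1]$.*

**Proof :** Each step solves $(\text{m-tr}_k)$ for some radius. In (a) take $\Delta_k=1$. In (b) and (c) take $\Delta_k=\|x_k-\hat x_k\|_\infty$. For (b) the claim follows from monotonicity of $\psi_k$. For (c), a point of this trust region with model value below $\lambda_k$ could be moved toward $\hat x_k$, giving a closer point of the level set. In (d) take $\Delta_k=\alpha_k$ and use the formula of Theorem 3.4. ■

## 4 Trust regions of general shape

The proof of Theorem 3.4 used only one facet of the box. We show in section 4.1 that a nearly flat piece of any unit sphere serves the same purpose, and in section 4.2 that the method is fast when there is no such piece. Sections 4.3 and 4.4 draw the consequences.

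### 4.1 A lower bound from a flat

**Theorem 4.1** *Suppose the norm has a $(d,r,\tau)$-flat with $\tau\le\min\{r/4,\,4^{-d-1}\}$. Then*

$$
\underline N(\epsilon)\ge2^d\qquad\text{for all }\epsilon\le\frac r{72d}.
$$

*The bound is witnessed by a two-stage linear program with complete recourse and $O(d^2)$ second-stage variables.*

**Proof :** Define $T(t,z)=tv_0+\frac12\sum_jz_jv_j$. We transport $(\mathrm{CNT}_d)$ by $T$.

*Construction of the instance.* The parallelotope of Definition 1.1 does not meet the open ball of radius $1-\tau$. By separation, there is a linear functional $u$ with $\|u\|_*=1$ that takes values in $[1-\tau,1]$ on the parallelotope. Thus $u(v_0)\ge3/4$ and $\sum_{j\ge1}|u(v_j)|\le\tau/2$. For $x=T(t,z)$ it follows that

$$
\tfrac34|t|\le\|x\|+\tfrac\tau4\|z\|_\infty,\qquad \tfrac r2\|z\|_\infty\le\|x\|+|t| .
$$

Since $\tau\le r/4$, these give $|t|\le2\|x\|$ and $\|z\|_\infty\le6\|x\|/r$. In particular $T$ is injective. Extending each coordinate by the Hahn–Banach theorem yields a linear map $\Lambda:\mathbb R^n\to\mathbb R^{d+1}$ with

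$$
\Lambda T=\mathrm{id},\qquad\|\Lambda x\|_\infty\le6\|x\|/r .
$$

Take the image under $T$ of the feasible set of $(\mathrm{CNT}_d)$, and compose both cost functions with $\Lambda$. Keep $x_0=0$ and $\ell_0\equiv0$. The new feasible set lies in the unit ball, and $\frac43(d+2)\le4d$. So Assumption 2.1 holds with $R=2$ and $L=24d/r$, which gives $\epsilon LR\le2/3$.

*The master problems.* We repeat the induction of Theorem 3.4 in the coordinates $(t,z)$. Only the solution of the master needs a new argument. Suppose the center is $0$ and the model is $m_{\mathcal S}$, with $\mathcal S$ adapted to $b$. Put

$$
\nu(\zeta)=\|T(1,\zeta)\|,\qquad \bar t(\zeta)=\min\{1,\Delta_k/\nu(\zeta)\},\qquad M(\zeta)=-m_{\mathcal S}(1,\zeta).
$$

The master maximizes $tM(\zeta)$ over $\zeta\in[0,1]^d$ and $0\le t\le\bar t(\zeta)$. Recall that $2/3<M(b)\le1$.

Let $\zeta\ne b$ and $a=\|\zeta-b\|_\infty$. The point $\zeta'=b+(b-\zeta)/a$ lies in $[-1,2]^d$, where $\nu$ takes values in $[1-\tau,1]$. Since $(1+a)b=\zeta+a\zeta'$, convexity gives

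$$
\nu(b)-\nu(\zeta)\le a\big(\nu(\zeta')-\nu(b)\big)\le a\tau .
$$

As $\tau/(1-\tau)\le4^{-d}/3=\sigma$, we obtain $\nu(b)/\nu(\zeta)\le1+\sigma a$. Hence $\bar t(\zeta)\le(1+\sigma a)\bar t(b)$. On the other hand, (3) gives $M(\zeta)\le(1-\sigma a)M(b)$. For every feasible $t$, therefore,

$$
tM(\zeta)\le(1-\sigma^2a^2)\,\bar t(b)M(b)<\bar t(b)M(b).
$$

The unique master solution is thus $T\big(\bar t(b)(1,b)\big)$. The rest of the induction is unchanged, and $F(x_k)\ge0>F^*+\epsilon LR$ for all $k<2^d$. ■

The $\ell_1$ norm has an $(n-1,\frac1{2(n-1)},0)$-flat, given by $v_j=(e_j-e_n)/(2(n-1))$ and $v_0=e_n+\sum_{j\ge1}v_j$. Theorem 4.1 also applies beyond polytopes. Suppose separate Euclidean bounds are placed on two groups of variables, so that the norm is $\max\{\|x'\|_2,\|x''\|_2\}$ with $x''\in\mathbb R^d$. A unit vector of the first group, together with the coordinate vectors of the second divided by $\sqrt d$, forms a $(d,d^{-1/2},0)$-flat.

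### 4.2 Convergence in the absence of flats

We first show that a convex set containing many separated points contains a wide parallelotope.

**Lemma 4.2** *Let $d\ge1$ and $s\in(0,1]$. Let $Y$ be a finite subset of the unit ball with pairwise distances at least $s$ and $|Y|>(11/s)^{d-1}$. Then there are $v_0,\dots,v_d$ such that, for all $z\in[-1,1]^d$,*

$$
v_0+\sum_jz_jv_j\in\operatorname{conv}Y,\qquad\Big\|\sum_jz_jv_j\Big\|\ge\frac s{8d^2}\|z\|_\infty .
$$

**Proof :** Suppose all of $Y$ lies within distance $s/4$ of an affine subspace $H$ of dimension at most $d-1$. Choose a nearest point in $H$ for each point of $Y$. These points have pairwise distances between $s/2$ and $5/2$. Comparing volumes in $H$ gives $|Y|\le(1+10/s)^{d-1}$, a contradiction. Hence every such $H$ is at distance more than $s/4$ from some point of $Y$.

For points $y_0,\dots,y_k$, define

$$
V_k(y_0,\dots,y_k)=\max_{\|u_1\|_*,\dots,\|u_k\|_*\le1}\Big|\det\big[u_i(y_j-y_0)\big]_{i,j=1}^k\Big|,\qquad V_0=1 .
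$$

This quantity is symmetric in the points and is positive exactly when they are affinely independent. If $a$ is the distance from $y_k$ to the affine hull of the other points, then

$$
a\,V_{k-1}(y_0,\dots,y_{k-1})\le V_k(y_0,\dots,y_k)\le k\,a\,V_{k-1}(y_0,\dots,y_{k-1}). \tag{4}
$$

For the left inequality, take $u_k$ to vanish on $y_j-y_0$ for $j<k$, with $u_k(y_k-y_0)=a$. For the right one, use column operations to replace $y_k-y_0$ by a vector of norm $a$, and expand along that column.

Let $V_k^*$ be the maximum of $V_k$ over points of $Y$. The first paragraph and (4) give $V_d^*\ge(s/4)V_{d-1}^*>0$. Let $y_0,\dots,y_d$ attain $V_d^*$. By (4), each $y_j$ is at distance at least $V_d^*/(dV_{d-1}^*)\ge s/(4d)$ from the affine hull of the others. Consequently

$$
\Big\|\sum_{j=1}^dz_j(y_j-y_0)\Big\|\ge\frac s{4d}\|z\|_\infty .
$$

Take $v_j=(y_j-y_0)/(2d)$ for $j\ge1$, and $v_0=y_0+\sum_{j\ge1}v_j$. In $v_0+\sum_jz_jv_j$, each $y_j-y_0$ has a coefficient in $[0,1/d]$. So this point belongs to $\operatorname{conv}Y$. ■

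**Theorem 4.3** *Let $\epsilon\in(0,1)$, $\tau\in(0,1]$ and $d\ge1$. If the norm has no $(d,\frac{\epsilon}{32d^2},\tau)$-flat, then*

$$
\overline N(\epsilon)\le\frac{32}{\tau\epsilon^2}\Big(\frac{44}\epsilon\Big)^{d-1}.
$$

**Proof :** Rescale so that $L=R=1$, and let $x^*$ solve (SP). Consider an $\epsilon$-standard run; its radius is $\Delta=\epsilon/2$. Fix a center $\hat x$ with gap $\gamma=F(\hat x)-F^*\in(\epsilon,1]$. For iterations with this center, let $p_k=F(\hat x)-m_k(x_k)$. The point $\hat x+\Delta(x^*-\hat x)$ is feasible for the master, so (1) gives

$$
\gamma\Delta\le p_k\le\Delta. \tag{5}
$$

Put $\beta=\tau\gamma\Delta/2$. Group the rejected iterations at this center according to which interval $((l-1)\beta,l\beta]$, $l=1,2,\dots$, contains $p_k$. There are at most $\lceil2/(\tau\gamma)\rceil\le3/(\tau\gamma)$ groups. Let $J$ be a nonempty finite subset of one group.

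*The trial points are separated.* Let $i<j$ belong to $J$. By (5), $p_j>p_i-\beta\ge p_i/2$. Since $x_i$ failed test (2) and its cut is retained, $m_j(x_i)=F(x_i)>F(\hat x)-p_i/4$. Hence

$$
\|x_i-x_j\|\ge m_j(x_i)-m_j(x_j)>p_j-\tfrac14p_i\ge\tfrac14p_i\ge\tfrac14\epsilon\Delta. \tag{6}
$$

*Their convex hull is near the boundary.* Let $i=\min J$ and $y\in\operatorname{conv}\{x_j:j\in J\}$. For $j\in J$ we have $m_i(x_j)\le m_j(x_j)<m_i(x_i)+\beta$. By convexity, $m_i(y)<m_i(x_i)+\beta$. Also, $y$ is feasible for the $i$th master, so

$$
m_i(y)\ge m_i(x_i)\ge F(\hat x)-\Delta\ge F^*+\gamma/2 .
$$

Suppose $\|y-\hat x\|<(1-\tau)\Delta$. Then $y'=y+\tau\Delta(x^*-y)$ is also feasible for that master, and

$$
m_i(y')\le m_i(y)-\tau\Delta\big(m_i(y)-F^*\big)\le m_i(y)-\beta<m_i(x_i).
$$

This contradicts the optimality of $x_i$. Therefore

$$
(1-\tau)\Delta\le\|y-\hat x\|\le\Delta. \tag{7}
$$

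*Counting.* Let $K=(44/\epsilon)^{d-1}$ and suppose $|J|>K$. By (6), Lemma 4.2 applies to $Y=\{(x_j-\hat x)/\Delta:j\in J\}$ with $s=\epsilon/4$. By (7), it yields a $(d,\frac\epsilon{32d^2},\tau)$-flat, contrary to the hypothesis. So every group has at most $K$ members. Including the accepted step, at most $4K/(\tau\gamma)$ iterations use this center.

By (2) and (5), an accepted step multiplies the gap by at most $1-\epsilon/8$. The sum of $1/\gamma$ over all centers with $\gamma>\epsilon$ is therefore at most

$$
\frac1\epsilon\sum_{l\ge0}\Big(1-\frac\epsilon8\Big)^l=\frac8{\epsilon^2}.
$$

A center with gap at most $\epsilon$ is thus reached within $32K/(\tau\epsilon^2)$ iterations. ■

**Corollary 4.4** *Let $\epsilon\in(0,1)$ and $\eta=\epsilon^2/5120$. If $\|x\|_2\le\|x\|\le(1+\eta)\|x\|_2$ for all $x$, then $\overline N(\epsilon)\le2^{18}\epsilon^{-4}$ in every dimension.*

**Proof :** Put $r=\epsilon/32$, so that $\eta=r^2/5$. For a $(1,r,\eta)$-flat, the parallelogram law would give $(1-\eta)^2+r^2\le(1+\eta)^2$, that is, $r^2\le4\eta$. So there is no such flat. Apply Theorem 4.3 with $d=1$ and $\tau=\eta$. ■

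No norm on $\mathbb R^n$ has a flat of dimension $n+1$, so $\overline N(\epsilon)\le32\epsilon^{-2}(44/\epsilon)^n$ always holds. For the box at accuracy $1/(3n)$, both complexities therefore lie between $2^{n-1}$ and $2^{O(n\log n)}$.

### 4.3 A characterization by flat dimension

Define the *flat dimension* $\phi(r)$ of a norm as the largest $d$ for which it has a $(d,r,4^{-d-1}r)$-flat. Set $\phi(r)=0$ if there is no such $d$.

**Theorem 4.5** *For every norm on $\mathbb R^n$ and every $\epsilon\in(0,1)$,*

$$
2^{\phi(72n\epsilon)}\ \le\ \underline N(\epsilon)\ \le\ \overline N(\epsilon)\ \le\ \frac{2^{14}(n+1)^2}{\epsilon^3}\Big(\frac{176}\epsilon\Big)^{\phi\left(\epsilon/(32(n+1)^2)\right)} .
$$

**Proof :** The first inequality is trivial if its exponent is zero. Otherwise it follows from Theorem 4.1, since every flat has $d\le n$ and $r\le1$.

For the last inequality, put $r=\epsilon/(32(n+1)^2)$, $d=\phi(r)+1\le n+1$ and $\tau=4^{-d-1}r$. There is no $(d,r,\tau)$-flat. Since $\epsilon/(32d^2)\ge r$, there is no $(d,\frac\epsilon{32d^2},\tau)$-flat either. Theorem 4.3 gives the stated bound. ■

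Call a function of $(n,\epsilon)$ *quasi-polynomial* if its logarithm is bounded by a polynomial in $\log(2n/\epsilon)$.

**Corollary 4.6** *Given a norm on $\mathbb R^n$ for each $n$, the following are equivalent.*

- (a) *$\underline N(\epsilon)$ is quasi-polynomial.*
- (b) *$\overline N(\epsilon)$ is quasi-polynomial.*
- (c) *$\phi(r)$ is bounded by a polynomial in $\log(2n/r)$, uniformly in $n$ and $r\in(0,1]$.*

**Proof :** Theorem 4.5 shows that (c) implies (b) and that (b) implies (a). It also gives $\phi(r)\le\log_2\underline N(r/(72n))$, so (a) implies (c). ■

### 4.4 Polyhedral trust regions

The attraction of the box is that the master constraints remain linear. We now determine, up to constants in the exponent and for small $\epsilon$, how many facets an efficient polyhedral trust region requires.

**Theorem 4.7** *Let $n\ge2$ and $\epsilon\in(0,1)$.*

- (a) *If the unit ball is a polytope with $p$ facets and $p\le(2^{15}n^3\epsilon)^{-(n-1)/2}$, then $\underline N(\epsilon)\ge2^{n/2}$.*
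- (b) *There is a polyhedral norm with at most $2(216/\epsilon)^n$ facets and $\overline N(\epsilon)\le2^{18}\epsilon^{-4}$. The same iteration bound holds for a polyhedral norm whose unit ball is the projection of a system with $O(n\log(2/\epsilon))$ variables and linear inequalities.*

**Proof :** (a) Put $s=p^{-2/(n-1)}/44$ and $d=\lceil n/2\rceil$. Let $Y_0$ be a maximal subset of the unit sphere with pairwise distances at least $s$. Balls of radius $2s$ about its points cover $\{x:1-s\le\|x\|\le1+s\}$. Comparing volumes,

$$
|Y_0|(2s)^n\ge(1+s)^n-(1-s)^n\ge2ns .
$$

Some facet therefore contains at least

$$
\frac{n(2s)^{1-n}}p=n\Big(\frac{11}s\Big)^{(n-1)/2}>\Big(\frac{11}s\Big)^{d-1}
$$

of these points. Their convex hull lies in that facet, so Lemma 4.2 gives a $(d,\frac s{8d^2},0)$-flat. The hypothesis implies

$$
\epsilon\le\frac{p^{-2/(n-1)}}{2^{15}n^3}\le\frac s{576d^3}.
$$

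Theorem 4.1 now applies.

(b) Let $\eta$ be as in Corollary 4.4. The Euclidean sphere has a symmetric $\sqrt\eta$-net $U$ with $|U|\le2(3/\sqrt\eta)^n\le2(216/\epsilon)^n$. The norm $(1-\eta/2)^{-1}\max_{u\in U}u^Tx$ satisfies the hypothesis of that corollary.

For the second claim, let $B$ be the Euclidean unit ball. Ben-Tal and Nemirovski [2] construct a polytope $P$ with $B\subseteq P\subseteq(1+\eta)B$ that is the projection of a linear system with $O(n\log(2/\eta))$ variables and inequalities. Apply Corollary 4.4 to the norm with unit ball $(1+\eta)^{-1}(P\cap-P)$. ■

## 5 Comparison of the three frameworks

We return to the question in [12]. The problem $(\mathrm{CNT}_{n-1})$ separates the three frameworks.

1. **The box is exponential for every radius rule.** By Theorem 3.4, no improving point appears before iteration $2^{n-1}$.

2. **The ball is polynomial with a suitable radius.** In the Euclidean norm, the same problem satisfies Assumption 2.1 with $L=3\sqrt n$ and $R=\sqrt n$. By Corollary 4.4 with $\epsilon=1/(9n)$, a standard run comes within $1/3$ of the optimal value in $O(n^4)$ iterations.

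   The radius still matters. A ball of radius at least $\sqrt n$ contains $X$, so its trial points are those of Corollary 3.6(a). The update in [12, section 4.2.3] shrinks the radius only if the following ratio exceeds one:

   $$
   \min\{1,\Delta_k\}\,\frac{F(x_k)-F(\hat x_k)}{F(\hat x_k)-m_k(x_k)} .
   $$

   For $k<2^{n-1}$ this ratio equals

   $$
   \frac{w_{|Z(b^k)|}-1+c^Tb^k}{1-c^Tb^k}<1 .
   $$

   With that update and a large initial radius, the ball therefore also takes $2^{n-1}$ iterations.

3. **The quadratic penalty is polynomial for every fixed weight.** For a linear first-stage cost, this is the known theory of proximal bundle methods [5, 10]. Those bounds are polynomial in the Lipschitz constant, the diameter, the inverse accuracy, the weight and its inverse.

The exponent $4$ in Corollary 4.4 has not been optimized. Euclidean level methods achieve exponent $2$ [14]; Theorem 4.3 is useful because it applies to every norm.

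## 6 Summary and future directions

We have established two results on exact trust-region L-shaped methods whose centers never move uphill. First, a box-shaped trust region can require exponentially many cuts on a linear program of polynomial size, regardless of its radii. Second, for convex Lipschitz problems with complete recourse, nearly flat pieces of the unit sphere are the only obstruction to quasi-polynomial complexity. Linear master constraints remain compatible with polynomial complexity if the polytope is adapted to the target accuracy.

Several questions remain. The two sides of Theorem 4.5 differ by a factor of order $\log(1/\epsilon)$ in the exponent, so we have not characterized polynomial complexity itself. The lower bounds use a prescribed starting point and initial cut, exact arithmetic, and cost coefficients of exponentially different sizes. They make no claim about typical instances. They also leave open methods that move the center uphill, discard active cuts, or adapt the shape of the trust region during the run.
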